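# On the Temporal Predictability of Large Mixtures: A Central Limit Theorem Uniform in the Memory Length

Claude

*Autonomous unpublished manuscript*

This letter asks how much temporal predictability survives when many independent stationary sources are mixed. Stone's measure depends only on autocorrelations (Xie, Zhou, Yang, & Fu, 2009). We show that in a large noisy mixture of subgaussian sources, nearly the same is true of the optimal predictor. For $n$ equally weighted sources with a fixed subgaussian constant, observed in white gaussian noise of fixed level, no predictor of any memory length improves on linear prediction by more than a factor $1+O(n^{-1}\log^2 n)$. The order $1/n$ is attained.

The proof gives a high-dimensional central limit theorem. A normalized sum of $n$ independent isotropic subgaussian vectors in $\mathbb R^T$ is within Wasserstein distance $O(\sqrt{T/n}\,\log^2 n)$ of a gaussian, which is optimal up to the logarithm. Without subgaussianity, we characterize the families of isotropic laws for which the per-coordinate distance tends to zero uniformly. For identically distributed stationary sources of finite variance, we also compute the limiting predictability of the noisy mixture exactly.

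## 1 Introduction

In blind source separation (BSS), one observes

$$\mathbf x(t)=\mathbf A\mathbf s(t),\tag{1.1}$$

where the invertible matrix $\mathbf A$ and the sources $s_1,\dots,s_n$ are unknown. When the sources are uncorrelated and standardized, every unit-variance output of a linear separator has the form

$$y(t)=\sum_{j=1}^n w_js_j(t),\qquad \sum_j w_j^2=1.\tag{1.2}$$

A separation principle must distinguish the outputs with one nonzero weight from the others.

Methods based on nongaussianity appeal to the central limit theorem. Stone (2001) proposed a temporal counterpart, conjecturing that a mixture is never more predictable than any of its sources. Xie, He, and Fu (2005) showed that, for Stone's measure, a mixture lies between its extreme sources. Xie et al. (2009) then identified distinct autocorrelations as the condition for separability by this measure. One can look beyond autocorrelations by using optimal predictors, as in complexity pursuit (Hyvärinen, 2001) and entropy rate contrasts (Pham, 2002). Stone's question then returns: does mixing destroy the additional predictability, and how fast?

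An answer requires a central limit theorem for blocks of $T$ samples in which $T\to\infty$ while $n$ stays fixed. The entropic theorem of Barron (1986) and its conditional versions (Ye, Yao, Yuan, & Wang, 2026) concern a fixed dimension. For isotropic vectors, the Wasserstein bounds of Zhai (2018), Eldan, Mikulincer, and Zhai (2020), and Bonis (2020) under boundedness or moment assumptions are at least of order $T/\sqrt n$. They give nothing once $T$ exceeds $n$, since $\sqrt{2T}$ is a trivial bound.

Courtade, Fathi, and Pananjady (2019) obtained the order $\sqrt{T/n}$ under a Poincaré inequality. The same assumption underlies the entropic rates of Artstein, Ball, Barthe, and Naor (2004) and Johnson and Barron (2004); Deng, Wang, and Xu (2026) extend the latter's method to vectors.¹ A Poincaré inequality constrains all smooth functions of a block, and it fails for every nonconstant discrete source.

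Our main result gives the order $\sqrt{T/n}$, up to logarithms of $n$, from a tail bound on linear functions alone. An entropic version bounds the advantage of nonlinear prediction uniformly in the memory length. We also show that the tail bound is necessary up to approximation, and we determine what survives mixing when it is dropped.

The sources are taken to be mutually independent and stationary, with mean zero and variance one. Ergodicity is not needed. Logarithms are natural, $\|X\|=(E|X|^2)^{1/2}$, and $C,c$ denote positive universal constants that may change from line to line.

¹ The recent preprint arXiv:2612.22618 also concerns dimension-free entropic bounds. We have not been able to check its hypotheses and claim no comparison with it.

## 2 Temporal Predictability and Entropy Rate

Given a stationary signal $y$ of finite variance, put $z(t)=y(t)+\sigma\nu(t)$, where $\nu$ is independent standard white gaussian noise. The level $\sigma>0$ represents the resolution of the measurement. Write $h$ for differential entropy and

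$$h_\sigma(y)=\lim_{T\to\infty}\frac1T\,h\big(z(1),\dots,z(T)\big).$$

Let $V_{\rm lin}$ and $V_{\rm opt}$ be the mean square errors of the best linear and the best unrestricted predictor of $z(0)$ from its entire past. Put $V_{\rm ent}=e^{2h_\sigma(y)}/(2\pi e)$. Since the gaussian maximizes entropy for a given variance,

$$V_{\rm ent}\le V_{\rm opt}\le V_{\rm lin}.\tag{2.1}$$

Stone's measure is the logarithm of a long-term variance divided by a short-term prediction error. Its analog for optimal probabilistic prediction is

$$r_\sigma(y)=\log\frac{\operatorname{var}z(0)}{V_{\rm ent}}=\log\frac{\operatorname{var}z(0)}{V_{\rm lin}}+J_\sigma(y),\qquad J_\sigma(y)=\log\frac{V_{\rm lin}}{V_{\rm ent}}.\tag{2.2}$$

We call $J_\sigma$ the *excess predictability*. The other term depends only on the autocorrelation, by the Kolmogorov–Szegő formula

$$\log V_{\rm lin}=\frac1{2\pi}\int_{-\pi}^{\pi}\log(\sigma^2+\phi_y).$$

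Here $\phi_y$ is the density of the absolutely continuous part of the spectrum, scaled so that $\phi_\nu=1$.

If $z^*$ is the gaussian process with the same mean and covariance as $z$, and $D$ denotes relative entropy, then

$$J_\sigma(y)=\lim_{T\to\infty}\frac2T\,D\big(z(1),\dots,z(T)\,\big\|\,z^*(1),\dots,z^*(T)\big).\tag{2.3}$$

These definitions also apply at $\sigma=0$ when $h_0(y)>-\infty$.

**Definition 1.** *A centered vector $X\in\mathbb R^T$ is $b$-subgaussian if*

$$Ee^{\langle\theta,X\rangle}\le e^{b^2|\theta|^2/2}\quad\text{for all }\theta\in\mathbb R^T.$$

*A source is $b$-subgaussian if all its finite blocks are.*

This is the probabilistic meaning of the word and is unrelated to the sign of the kurtosis. It implies $\operatorname{cov}X\preceq b^2\mathbf I$. Examples include bounded martingale differences, centered bounded finitely dependent signals, and gaussian signals of bounded spectral density. The class is closed under linear filters of bounded frequency response.

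The spread of the weights in equation 1.2 is measured by

$$\omega=\Big(\sum_jw_j^4\Big)^{1/2},\qquad \psi(\omega)=\omega\log(e/\omega).$$

For equal weights, $\omega=n^{-1/2}$. The function $\psi$ is an increasing bijection of $[0,1]$.

## 3 Predictability Analysis

Let $W_2$ denote the quadratic Wasserstein distance between the laws of two vectors. In statements about vectors, $\nu$ is an independent standard gaussian vector.

**Theorem 1 (central limit theorem for blocks).** *Let $X_1,\dots,X_n$ be independent $b$-subgaussian vectors in $\mathbb R^T$. Let $S=\sum_jw_jX_j$ with $\sum_jw_j^2=1$, and let $G$ be centered gaussian with the covariance of $S$.*

*i. For $0<\sigma\le b$,*

$$D(S+\sigma\nu\,\|\,G+\sigma\nu)\le C\,(b/\sigma)^6\,T\,\psi(\omega)^2.\tag{3.1}$$

*ii. If $\operatorname{cov}S=\mathbf I$, then*

$$W_2(S,G)\le C\,b^3\sqrt T\,\omega\log^2(e/\omega).\tag{3.2}$$

The proofs of all three theorems are in the appendix.

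The summands may have different laws and need not have densities. No relation between $T$ and $n$ is assumed. We may therefore divide by $T$ in equation 3.1 and let $T\to\infty$. With equations 2.1 and 2.3, this gives the following.

**Corollary 1.** *If the sources are $b$-subgaussian and $0<\sigma\le b$, every mixture of the form 1.2 satisfies*

$$0\le\log\frac{V_{\rm lin}}{V_{\rm opt}}\le J_\sigma(y)\le C\,(b/\sigma)^6\,\psi(\omega)^2.\tag{3.3}$$

How far can subgaussianity be weakened? Let $X\in\mathbb R^T$ be isotropic, that is, centered with covariance $\mathbf I$. Define

$$\beta_X(\eta)=T^{-1/2}\sup\big\{\|E[X\mid U]\|:\ I(X;U)\le\eta T\big\},\tag{3.4}$$

where $I$ is mutual information. Thus $\beta_X(\eta)^2$ is the largest fraction of the variance that can be explained with $\eta$ nats per sample.

**Theorem 2.** *Let $X_1,\dots,X_n$ be independent copies of an isotropic vector $X\in\mathbb R^T$, and let $S_n=n^{-1/2}\sum_jX_j$. For every $\eta>0$,*

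$$\beta_X(\eta)-\sqrt{2n\eta}\ \le\ \frac{W_2(S_n,\nu)}{\sqrt T}\ \le\ 2\beta_X(\eta)+C\eta^{-1/2}\psi(n^{-1/2})^{1/4}.\tag{3.5}$$

*Consequently, for any family of isotropic laws of arbitrary dimensions, $W_2(S_n,\nu)/\sqrt T\to0$ uniformly as $n\to\infty$ if and only if $\beta_X(\eta)\to0$ uniformly as $\eta\to0$.*

The condition plays the part of uniform integrability in the classical theorem. The proof shows that $X$ is within $\beta_X(\eta)\sqrt T$ of a $(2\eta)^{-1/2}$-subgaussian vector. In this sense, the hypothesis of theorem 1 is necessary up to approximation.

For a stationary source $s$, the part that can be described at zero rate has an exact form. Let $\Pi$ be its Pinsker $\sigma$-field, the largest shift-invariant $\sigma$-field of zero Kolmogorov–Sinai entropy. Put

$$d(t)=E[s(t)\mid\Pi],\qquad u(t)=s(t)-d(t).$$

These two processes are uncorrelated at all lags, so $\phi_s=\phi_d+\phi_u$.

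**Theorem 3 (surviving predictability).** *Let the sources be independent copies of a stationary process $s$ of mean zero and variance one, and let $\sigma>0$. Along any sequence of unit weight vectors with $\omega\to0$,*

$$h_\sigma(y)\to\frac1{4\pi}\int_{-\pi}^{\pi}\log\big(2\pi e(\sigma^2+\phi_u)\big),\qquad J_\sigma(y)\to\frac1{2\pi}\int_{-\pi}^{\pi}\log\Big(1+\frac{\phi_d}{\sigma^2+\phi_u}\Big).\tag{3.6}$$

*In particular, $J_\sigma(y)\to0$ if and only if the spectrum of $d$ has no absolutely continuous part. If $h_0(s)>-\infty$, the same conclusions hold at $\sigma=0$.*

The limiting entropy rate can thus be smaller than that of the gaussian process to which the mixture converges in distribution. Lindenstrauss, Meiri, and Peres (1999) studied the related growth of entropy under convolution of invariant measures on the circle.

## 4 Separation and Evaluation

Suppose that all sources have the same autocorrelation, so that Stone's measure cannot separate any of them. The first term on the right of equation 2.2 is then the same for every output. Corollary 1 gives the conclusion of Stone's original conjecture for sufficiently spread mixtures.

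**Corollary 2.** *Let the sources be $b$-subgaussian with a common autocorrelation, and let $0<\sigma\le b$. If the last member of equation 3.3 is less than $\min_jJ_\sigma(s_j)$, then*

$$r_\sigma(y)<r_\sigma(s_j)\quad\text{for every }j.$$

Xie et al. (2009) also sought to judge an output without knowing the sources. The quantity $J_\sigma(y)$ depends only on the law of the output. Under the hypotheses of corollary 1, and with no condition on the autocorrelations,

$$\max_j|w_j|\ \ge\ \omega\ \ge\ \psi^{-1}\Big(c\,(\sigma/b)^3\sqrt{J_\sigma(y)}\Big).\tag{4.1}$$

Given a bound on $b$, excess predictability therefore certifies that some source has a definite weight in the output, however many sources there are. This is a statement about distributions. Estimating $J_\sigma$ from a finite record is not addressed here.

## 5 Examples

**5.1 Sharpness of the Rates.** Let $\xi(t)$ be independent symmetric signs, and let

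$$s(t)=\big(\xi(t)+\xi(t-1)\xi(t-2)\big)/\sqrt2.$$

This source is white. Each of its two terms is a sequence of independent signs, so the Cauchy–Schwarz inequality shows that $s$ is $\sqrt2$-subgaussian. Also $E[s(0)s(-1)s(-2)]=2^{-3/2}$ and $Es(0)^4=2$.

For the equal-weight mixture of $n$ copies,

$$E[z(0)z(-1)z(-2)]=(8n)^{-1/2},\qquad Ez(0)^4\le3(1+\sigma^2)^2,\qquad V_{\rm lin}=1+\sigma^2.$$

Regressing $z(0)$ on $z(-1)z(-2)$ gives

$$J_\sigma(y)\ge\log\frac{V_{\rm lin}}{V_{\rm opt}}\ge\frac1{24\,n\,(1+\sigma^2)^3}.$$

For fixed $b$ and $\sigma$, equations 3.1 and 3.3 are thus sharp up to the factor $\log^2n$.

For equation 3.2, take vectors of independent signs and equal weights. Each coordinate of $S$ lies on a lattice of spacing $2/\sqrt n$, so $W_2(S,G)\ge c\sqrt{T/n}$.

**5.2 The Role of the Noise.** Take the same source $s$ with weights that are linearly independent over the rationals. Then $y(t)$ determines every $s_j(t)$. At $\sigma=0$, the mixture has the same optimal prediction error as $s$, which is less than $V_{\rm lin}=1$. This holds however small $\omega$ is, so the noise cannot be omitted from corollary 1.

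**5.3 Predictability That Survives.** Let

$$s(t)=\sqrt2\cos 2\pi(\zeta_0+\zeta_1t+\gamma t^2),$$

with $\zeta_0,\zeta_1$ independent and uniform on $[0,1]$ and $\gamma$ irrational. This chirp is stationary, bounded, and white. It is generated by a skew rotation of the torus, which has zero entropy, so $d=s$. Equation A.9 gives $J_\sigma(y)=\log(1+\sigma^{-2})$ for every mixture of independent copies. Bounded amplitude therefore cannot replace subgaussianity.

## 6 Conclusion

In a large noisy mixture of independent subgaussian sources, autocorrelations account for all temporal predictability up to an error of order $\omega^2\log^2(e/\omega)$. For identically distributed sources of finite variance, the limiting excess comes entirely from the zero-entropy part. Both facts follow from a central limit theorem whose error per sample is independent of the block length. We do not know whether its logarithmic factors can be removed, and the dependence on $b$ and $\sigma$ has not been optimized.

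## Appendix

We use the following published results. The score of a vector with density $p$ is $\rho=\nabla\log p$. All vectors below have finite second moments.

**(F1)** (Gross, 1975; Talagrand, 1996.) If $Y$ has a smooth positive density with score $\rho$, and $G\sim N(0,\Gamma)$ with $\Gamma\succ0$, then

$$D(Y\|G)\le\tfrac12\big\|\Gamma^{-1/2}(Y+\Gamma\rho(Y))\big\|^2,\qquad W_2(Y,G)^2\le2\lambda_{\max}(\Gamma)\,D(Y\|G).$$

**(F2)** (Otto & Villani, 2000.) If $S_\tau=e^{-\tau}S+\sqrt{1-e^{-2\tau}}\,\nu$ has score $\rho_\tau$, then

$$W_2(S,\nu)\le\int_0^\infty\|S_\tau+\rho_\tau(S_\tau)\|\,d\tau.$$

**(F3)** (Guo, Shamai, & Verdú, 2005.) The function $\mathcal I(\tau)=I(X;\sqrt\tau X+\nu)$ satisfies

$$\mathcal I'(\tau)=\tfrac12\big\|X-E[X\mid\sqrt\tau X+\nu]\big\|^2.$$

**(F4)** (Rioul, 2011.) For independent $X_j$ of finite entropy, $\sum_jw_j^2=1$, and $S=\sum_jw_jX_j$, we have $h(S)\ge\sum_jw_j^2h(X_j)$ and

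$$h(S+\sigma\nu)-h(S)\le\sum_jw_j^2\big[h(X_j+\sigma\nu)-h(X_j)\big].$$

Each bracket decreases to zero as $\sigma\downarrow0$.

**(F5)** (Rokhlin & Sinai, 1961.) Let $p(t)$ be a finite-valued process obtained from $s$ by a shift-equivariant map. Its remote past is contained in $\Pi$. If $p(0)$ is $\Pi$-measurable, its Shannon entropy rate is zero.

We also need a standard consequence of subgaussianity (compare Bobkov & Götze, 1999). If $X$ is $b$-subgaussian, then for every random variable $U$,

$$\|E[X\mid U]\|^2\le2b^2I(X;U).\tag{A.1}$$

Indeed, let $\mu$ be the law of $X$ and let $\pi$ be a law with mean $m$. The variational formula for relative entropy gives $\langle\theta,m\rangle\le D(\pi\|\mu)+b^2|\theta|^2/2$. Take $\theta=m/b^2$ and average over the conditional laws of $X$ given $U$.

The next lemma is the key step. It says that a function of $X$ that can be estimated through heavy noise is only weakly correlated with $X$. The resampling kernel in its proof is familiar from localization schemes (Chen & Eldan, 2022). Asadi, Abbe, and Verdú (2018) combined chaining with mutual information for a different purpose.

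**Lemma 1.** *Let $X\in\mathbb R^T$ be $b$-subgaussian and let $g(X)\in\mathbb R^T$ be square integrable. Put*

$$e(v)=\big\|g(X)-E[g(X)\mid X+\sqrt v\,\nu]\big\|.$$

*For every integer $k\ge0$,*

$$|E\langle X,g(X)\rangle|\le5\|X\|\Big(\sum_{i=0}^{k-1}2^{-i}e(2^ib^2)+2^{-k}\|g(X)\|\Big).\tag{A.2}$$

**Proof.**

1. *Two noisy copies share little information.* Put $m(\tau)=\|E[X\mid\sqrt\tau X+\nu]\|^2$. By F3, $\mathcal I'=(\|X\|^2-m)/2$. Hence $\mathcal I(\tau)\le\tau\|X\|^2/2$, and equation A.1 gives $m(\tau)\le b^2\tau\|X\|^2$.

   Let $Z,Z'$ be observations of $X$ in independent gaussian noises of variance $v=1/\tau$. They are conditionally independent given $X$, and their average is sufficient for $X$. Therefore

   $$I(Z;Z')=2\mathcal I(\tau)-\mathcal I(2\tau)=\frac12\Big(\int_\tau^{2\tau}m-\int_0^\tau m\Big)\le\frac{3b^2\|X\|^2}{4v^2}.\tag{A.3}$$

2. *Resampling.* Let $K_v$ be the Markov kernel that adds gaussian noise of variance $v$ and then draws from the conditional law of $X$ given the result. It preserves the law $\mu$ of $X$. On $L^2(\mu;\mathbb R^T)$, it is a conditional expectation followed by its adjoint. Thus it is self-adjoint, $0\le K_v\le1$, and $\langle g,(1-K_v)g\rangle=e(v)^2$. Since $(1-x^2)^2\le2(1-x)$ on $[0,1]$,

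   $$\|(1-K_v^2)g\|\le\sqrt2\,e(v).\tag{A.4}$$

3. *Decay along a chain.* Put $v_i=2^ib^2$, $a_0(x)=x$, and $a_{i+1}=K_{v_i}^2a_i$. Start a Markov chain at $X$. Apply $K_{v_i}$ twice, then $K_{v_{i-1}}$ twice, and so on down to $K_{v_0}$. The endpoint $X^*$ has law $\mu$, and $a_{i+1}(X)=E[X^*\mid X]$.

   The chain begins $X\to Z\to X'\to Z'$, where $X'$ is the first resampled point. The triple $(Z,X',Z')$ has the law of $(Z,X,Z')$ in point 1, with $v=v_i$. By data processing, $I(X^*;X)\le I(Z;Z')$. Applying equation A.1 to $X^*$ and using equation A.3,

   $$\|a_{i+1}\|^2\le\tfrac32\,4^{-i}\|X\|^2.$$

   Hence $\|a_i\|\le3\cdot2^{-i}\|X\|$ for all $i\ge0$.

4. *Summation.* Telescoping and self-adjointness give

   $$\langle a_0,g\rangle=\sum_{i<k}\langle a_i,(1-K_{v_i}^2)g\rangle+\langle a_k,g\rangle.$$

   Equation A.2 follows from point 3, equation A.4, and $3\sqrt2<5$. ∎

The next lemma bounds the distance of the score from a linear function. Its proof uses projections onto single summands and pairs, as in Johnson and Barron (2004). Lemma 1 takes the place of their Poincaré inequality.

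**Lemma 2.** *In the setting of theorem 1, let $\sigma>0$ be arbitrary, and let $Y=S+\sigma\nu$ have covariance $\Gamma$ and score $\rho$. Then $R(\sigma)=\|Y+\Gamma\rho(Y)\|$ satisfies*

$$R(\sigma)\le C\sqrt T\,\omega\Big[\frac{b^3}{\sigma^2}\log\Big(e+\frac\sigma{b\omega}\Big)+\frac{b^2}\sigma\Big].\tag{A.5}$$

**Proof.** Discard zero weights and write $X_j$ for $w_jX_j$. This vector is $b_j$-subgaussian with $b_j=|w_j|b$, and $\|X_j\|\le\sqrt T\,b_j$.

1. *Duality.* Let $f:\mathbb R^T\to\mathbb R^T$ satisfy $\|f(Y)\|=1$, and abbreviate $f=f(Y)$. Define

   $$M=\sigma^{-1}E[f\nu^{\top}],\qquad F=f-Ef-MY,\qquad g_j=E[F\mid X_j],\qquad q=E[F\mid\nu].$$

   Then $q=E[f\mid\nu]-Ef-\sigma M\nu$, and $\sigma M\nu$ is the degree-one term in the Hermite expansion of $E[f\mid\nu]$. Hence $q$ contains only degrees two and higher, and

   $$\|q\|\le1,\qquad \sigma\|M\|_{\rm HS}\le1,\qquad \|g_j\|\le1+\|MX_j\|\le1+b_j/\sigma.$$

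   Here $\|\cdot\|_{\rm HS}$ is the Frobenius norm.

   Since $\rho(Y)=-E[\nu\mid Y]/\sigma$, we have $M=-E[f\rho(Y)^\top]$. Using also $E\langle\nu,F\rangle=E\langle\nu,q\rangle=0$,

   $$E\langle f,Y+\Gamma\rho(Y)\rangle=E\langle f,Y\rangle-\operatorname{tr}(M\Gamma)=E\langle Y,F\rangle=\sum_jE\langle X_j,g_j\rangle.\tag{A.6}$$

   The supremum of the left side over $f$ is $R(\sigma)$.

2. *Each $g_j$ can be estimated through noise.* Put

   $$c_j=E[f\mid X_j,\nu]-E[f\mid X_j]-E[f\mid\nu]+Ef.$$

   These are distinct terms of the orthogonal (Hoeffding) decomposition of $f$ with respect to $X_1,\dots,X_n,\nu$. Hence $\sum_j\|c_j\|^2\le1$. Moreover $E[c_j\mid X_j]=0$ and

   $$E[F\mid X_j,\nu]=g_j+q+c_j.$$

   For $0<\alpha\le1$, write $\nu=\sqrt\alpha\,\nu'+\sqrt{1-\alpha}\,\nu''$ with independent standard gaussians. Conditioning on $\nu'$ multiplies the norm of a Hermite term of degree $l$ by $\alpha^{l/2}$. The function $q$ has degrees at least two, and $c_j$ has degrees at least one for fixed $X_j$. Therefore

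   $$\|E[F\mid X_j,\nu']-g_j\|\le\alpha+\sqrt\alpha\,\|c_j\|.$$

   Now $F$ is a function of $Y$, and $Y$ is the sum of $X_j+\sigma\sqrt\alpha\,\nu'$ and a vector independent of $(X_j,\nu')$. So $E[F\mid X_j,\nu']$ is a function of $X_j+\sigma\sqrt\alpha\,\nu'$. The error $e_j$ of lemma 1 for the pair $(X_j,g_j)$ therefore satisfies

   $$e_j(\alpha\sigma^2)\le\alpha+\sqrt\alpha\,\|c_j\|,\qquad0<\alpha\le1.\tag{A.7}$$

3. *Application of lemma 1.* Let $\kappa=b_j/\sigma$, and let $k$ be the least nonnegative integer with $2^k\kappa^2>1$. For $i<k$, equation A.7 with $\alpha=2^i\kappa^2$ gives

   $$2^{-i}e_j(2^ib_j^2)\le\kappa^2+2^{-i/2}\kappa\|c_j\|.$$

   Also $2^{-k}\|g_j\|\le2^{-k}(1+\kappa)\le2\kappa^2$. This follows from $2^{-k}<\kappa^2$ when $\kappa\le1$, and from $k=0$ when $\kappa>1$. Since $k\le C\log(e+1/\kappa)$, lemma 1 yields

   $$|E\langle X_j,g_j\rangle|\le C\sqrt T\Big[\frac{b_j^3}{\sigma^2}\log\Big(e+\frac\sigma{b_j}\Big)+\frac{b_j^2}\sigma\|c_j\|\Big].$$

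4. *Summation over the sources.* By Cauchy–Schwarz, $\sum_jb_j^2\|c_j\|\le b^2\omega$ and $\sum_j|w_j|^3\le\omega$. The function $\chi(x)=x\log(e+\sigma/(bx))$ is concave and increasing on $(0,\infty)$. Jensen's inequality thus gives $\sum_jw_j^2\chi(|w_j|)\le\chi(\omega)$. Substitution in equation A.6 proves the lemma. ∎

**Proof of Theorem 1.** For $\sigma\le b$, lemma 2 gives $R(\sigma)\le C\sqrt T\,b^3\sigma^{-2}\psi(\omega)$. Since $\Gamma\succeq\sigma^2\mathbf I$, F1 bounds the relative entropy by $R(\sigma)^2/(2\sigma^2)$. This proves part i.

In part ii, we have $b\ge1$ and $\Gamma=(1+\sigma^2)\mathbf I$. We pass from scores to $W_2$ through F2, as does Bonis (2020). The substitution $e^{2\tau}=1+\sigma^2$ gives

$$W_2(S,G)\le\int_0^\infty\frac{\sigma R(\sigma)}{(1+\sigma^2)^{3/2}}\,d\sigma.$$

From $E\langle Y,\rho(Y)\rangle=-T$ and $\|\rho(Y)\|^2\le T/\sigma^2$, we get $R(\sigma)^2\le T(1+\sigma^2)/\sigma^2$. The interval $(0,\omega)$ therefore contributes at most $\omega\sqrt T$. By lemma 2, the rest is at most

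$$Cb^3\sqrt T\,\omega\int_\omega^\infty\frac{\sigma^{-1}\log(e+\sigma/\omega)+1}{(1+\sigma^2)^{3/2}}\,d\sigma\le Cb^3\sqrt T\,\omega\log^2(e/\omega).\qquad∎$$

Theorem 2 needs a substitute for truncation that works in every dimension. We obtain it from the optimality conditions of rate distortion theory (Berger, 1971).

**Lemma 3.** *For every square integrable $X\in\mathbb R^T$ and $b>0$, there is a vector $U$ such that $E[X\mid U]=U$, $X-U$ is $b$-subgaussian, and $I(X;U)\le\|X\|^2/(2b^2)$.*

**Proof.** Let $\mu$ be the law of $X$. For a measure $Q$ on $\mathbb R^T$ of mass at most one, put

$$k_a(x)=e^{-|x-a|^2/(2b^2)},\qquad Z_Q(x)=\int k_a(x)\,Q(da),\qquad\Phi(Q)=-E\log Z_Q(X).$$

These measures form a vaguely compact set. For each $x$, the map $Q\mapsto Z_Q(x)\in[0,1]$ is continuous, so $\Phi$ is lower semicontinuous by Fatou's lemma. Let $Q$ be a minimizer. Comparison with the point mass at zero gives $\Phi(Q)\le\|X\|^2/(2b^2)$. The mass of $Q$ is one, since otherwise normalization would decrease $\Phi$.

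Compare $Q$ with $(1-\varepsilon)Q+\varepsilon\delta_a$ and let $\varepsilon\downarrow0$. Fatou's lemma gives

$$\ell(a):=E[k_a(X)/Z_Q(X)]\le1\quad\text{for every }a.$$

Since $\int\ell\,dQ=1$, we have $\ell=1$ almost everywhere for $Q$. Let $(X,U)$ have density $k_a(x)/Z_Q(x)$ with respect to $\mu(dx)Q(da)$. Its marginals are $\mu$ and $Q$. As $k_a\le1$, we get $I(X;U)\le\Phi(Q)$. Finally,

$$E\big[e^{\langle\theta,X-U\rangle}\mid U=a\big]=e^{b^2|\theta|^2/2}\,\ell(a+b^2\theta)\le e^{b^2|\theta|^2/2}.$$

Expansion at $\theta=0$ gives $E[X\mid U]=U$, and averaging over $U$ gives subgaussianity. ∎

**Proof of Theorem 2.** For the upper bound, apply lemma 3 with $b^2=1/(2\eta)$. Then $I(X;U)\le\eta T$, so $\|U\|\le\beta_X(\eta)\sqrt T$. Take independent copies $(X_j,U_j)$, and put $S'=n^{-1/2}\sum_j(X_j-U_j)$. Let $G'$ be centered gaussian with the covariance of $S'$.

Since $U$ is centered, $\|S_n-S'\|=\|U\|$. Since $\mathbf I=\operatorname{cov}S'+\operatorname{cov}U$, also $W_2(G',\nu)\le\|U\|$. For $\sigma\le b$, the covariance of $S'+\sigma\nu$ is at most $2b^2\mathbf I$. Theorem 1 and F1 then give

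$$W_2(S',G')\le2\sigma\sqrt T+Cb\,(b/\sigma)^3\sqrt T\,\psi(n^{-1/2}).$$

Choose $\sigma=b\,\psi(n^{-1/2})^{1/4}$ and apply the triangle inequality.

For the lower bound, let $I(X;U)\le\eta T$. Take independent copies $(X_j,U_j)$ and put $\mathbf U=(U_1,\dots,U_n)$. Couple a standard gaussian $G$ optimally with $S_n$, conditionally independently of $\mathbf U$ given $S_n$. Data processing gives $I(G;\mathbf U)\le n\eta T$. By equation A.1,

$$\|E[X\mid U]\|=\|E[S_n\mid\mathbf U]\|\le\|S_n-G\|+\|E[G\mid\mathbf U]\|\le W_2(S_n,\nu)+\sqrt{2n\eta T}.$$

This proves equation 3.5.

For the last assertion, take suprema over the family. Letting $n\to\infty$ and then $\eta\to0$ in the upper bound gives sufficiency. Taking the limits in the opposite order in the lower bound gives necessity. ∎

**Proof of Theorem 3.** Fix $\sigma>0$, and let $H(\sigma)$ denote the first limit in equation 3.6.

1. *Continuity* (compare Polyanskiy & Wu, 2016). If $a,a'$ are jointly stationary with finite variance and $\|a(0)-a'(0)\|\le\varepsilon$, then

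   $$|h_\sigma(a)-h_\sigma(a')|\le\Delta(\varepsilon):=\frac\varepsilon\sigma+\frac{\varepsilon^2}{2\sigma^2}.\tag{A.8}$$

   To prove this, let $Y,Y'$ be blocks of length $T$ with the same added noise. Let $p$ and $\rho$ be the density and score of $Y$. The Hessian of $-\log p$ is at most $\sigma^{-2}\mathbf I$, and $\|\rho(Y)\|\le\sqrt T/\sigma$. Hence

   $$h(Y')\le-E\log p(Y')\le h(Y)+\|\rho(Y)\|\,\|Y'-Y\|+\frac{\|Y'-Y\|^2}{2\sigma^2}\le h(Y)+T\Delta(\varepsilon).$$

   Exchange $Y$ and $Y'$, divide by $T$, and pass to the limit.

2. *Removal of the zero-entropy part.* Let $\hat d(t)$ be a finite-valued function of $d(t)$, centered, with $\|\hat d(0)-d(0)\|\le\varepsilon$. By F5, for fixed $n$, a block of length $T$ of $\sum_jw_j\hat d_j$ has Shannon entropy $o(T)$.

   Adding a discrete vector changes differential entropy by at most its Shannon entropy, whether or not it is independent of the other term. Thus $\sum_jw_j(u_j+\hat d_j)$ and $\sum_jw_ju_j$ have the same $h_\sigma$. The former is within $\varepsilon$ of $y$. By equation A.8 and $\varepsilon\to0$,

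   $$h_\sigma(y)=h_\sigma\Big(\sum_jw_ju_j\Big).\tag{A.9}$$

3. *Subgaussian approximation of $u$.* We use a martingale approximation in the manner of Gordin (1969). Let $p(t)$ be a finite-valued function of $u(t)$ with $\|p(0)-u(0)\|\le\varepsilon$ and $|p|\le B$. Let $\mathcal F_t$ be generated by $p(t'),\ t'\le t$.

   We have $E[u(0)\mid\Pi]=0$, and $\bigcap_t\mathcal F_t\subset\Pi$ by F5. Reverse martingale convergence gives $k\ge1$ with $\|E[p(0)\mid\mathcal F_{-k}]\|\le2\varepsilon$. Put

   $$\tilde u(t)=p(t)-E[p(t)\mid\mathcal F_{t-k}].$$

   This process is centered, stationary, bounded by $2B$, and within $3\varepsilon$ of $u$. Along each residue class modulo $k$, it is a martingale difference sequence. Hoeffding's lemma within each class and Hölder's inequality across classes show that it is $2B\sqrt k$-subgaussian. We may enlarge this constant so that it exceeds $\sigma$.

4. *Passage to the limit.* Let $(u^*,\tilde u^*)$ be the jointly gaussian process with the covariances of $(u,\tilde u)$. Equation 3.1, divided by $T$, gives

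   $$h_\sigma\Big(\sum_jw_j\tilde u_j\Big)\to h_\sigma(\tilde u^*)\quad\text{as }\omega\to0.$$

   By equations A.8 and A.9, the left side is within $\Delta(3\varepsilon)$ of $h_\sigma(y)$. The right side is within $\Delta(3\varepsilon)$ of $h_\sigma(u^*)$, which equals $H(\sigma)$ by the Kolmogorov–Szegő formula. Since $\varepsilon$ is arbitrary, $h_\sigma(y)\to H(\sigma)$. The limit of $J_\sigma$ follows because $\phi_y=\phi_d+\phi_u$.

5. *The case $\sigma=0$.* Suppose $h_0(s)>-\infty$. By F4, uniformly in the weights, $h_0(y)\ge h_0(s)$ and

   $$0\le h_\sigma(y)-h_0(y)\le h_\sigma(s)-h_0(s).$$

   An entropy rate is the infimum over $T$ of the normalized block entropies. Exchanging the infima over $T$ and $\sigma$ gives $h_\sigma(s)\downarrow h_0(s)$. Also $H(\sigma)\downarrow H(0)$ by monotone convergence. Letting $\omega\to0$ and then $\sigma\to0$ gives $h_0(y)\to H(0)\ge h_0(s)$. The limit of $J_0$ follows as before. ∎
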